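\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Finite and minimax posterior means for the differential entropy of the Gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the entropy of a gamma distribution with unknown shape and rate. Earlier objective Bayesian work examined whether four improper priors give a proper posterior and a finite posterior mean. We obtain a necessary and sufficient condition for every posterior moment under every scale-invariant prior, and then strengthen finiteness to optimality. For every sample size $n\ge2$, the minimax risk under information-normalized squared error is exactly $\frac12\psi'\big(\frac{n-1}{2}\big)$. It is attained by a finite posterior mean whose mean square error is smaller than that of every unbiased estimator at every parameter value. None of the four earlier priors attains it, for any $n$. We also determine all matching priors for the entropy and exhibit one whose posterior mean is finite for all $n\ge2$.
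\end{abstract}

\section{Introduction}

The differential entropy $H=\E(-\log f(X))$ describes the uncertainty in an observation with density $f$. In a parametric model it is a function of unknown parameters, and it often has to be estimated from few observations. Guarantees that hold at a fixed sample size are therefore of particular interest.

Such guarantees are available mainly when the entropy is the logarithm of a scale parameter or of a determinant, up to known constants. The normal distribution was treated by Misra, Singh and Demchuk \cite{misra} and by Mondal and Patra \cite{mondal}, and scale mixtures by Kourouklis \cite{kour}. For gamma populations of known shape, Masihuddin and Misra \cite{masi} improved the usual estimators of a selected entropy, and Li and Komaki \cite{li} obtained minimax predictive densities. We know of no exact minimax result for the gamma entropy when the shape is unknown.

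For unknown shape, Ramos et al.\ \cite{post,power} gave necessary and sufficient conditions for a proper posterior, and for finite moments of the parameters, under priors with power-law behavior. The work closest to ours is that of Ramos, Egbon, Ramos, Rodrigues and Louzada \cite{source}, who considered the entropy itself. Their Theorems 3.3--3.10 state that the Jeffreys prior, two reference priors and a matching prior give a proper posterior and a finite posterior mean of $H$ for all $n\ge2$.

The gamma density with shape $\alpha>0$ and rate $\beta>0$ is
\[
f(x\mid\alpha,\beta)=\frac{\beta^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\beta x},\qquad x>0.
\]
With $\psi=\Gamma'/\Gamma$, its entropy is
\[
H=h(\alpha)-\log\beta,\qquad h(\alpha)=\alpha+\log\Gamma(\alpha)+(1-\alpha)\psi(\alpha).
\]

We improve the result of \cite{source} in two steps. Theorem \ref{t:mom} decides the finiteness of every posterior moment of $H$ under an arbitrary scale-invariant prior. It also shows that three of the four statements on the mean in \cite{source} require $n\ge3$. Our main result, Theorem \ref{t:main}, then gives for every $n\ge2$ a prior whose posterior mean is both finite and exactly minimax. The key ingredient is a sharp variance inequality, proved by splitting the sufficient statistic for the shape into a gamma part and a compound Poisson part.

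Section \ref{s:freq} finds the minimax risk. Section \ref{s:bayes} treats posterior moments, the minimax prior and matching priors. Section \ref{s:comp} compares the earlier priors with the minimax risk, and Section \ref{s:final} concludes. The longer proofs are in Section \ref{s:app}.

\section{Frequentist approach}\label{s:freq}

Let $X_1,\dots,X_n$ be a gamma sample with $n\ge2$, and put
\begin{gather*}
S=\sum_{i=1}^nX_i,\qquad T=-\sum_{i=1}^n\log\frac{nX_i}{S},\qquad \nu=\frac{n-1}2,\qquad m_n=\frac{\psi'(\nu)}2,\\
M(\alpha)=\frac{n^{n\alpha}\Gamma(\alpha)^n}{\Gamma(n\alpha)},\qquad u(\alpha)=h(\alpha)-\psi(n\alpha).
\end{gather*}
The likelihood is
\begin{equation}\label{lik}
\mathcal L(\alpha,\beta)\propto\frac{(\beta S)^{n\alpha}e^{-\beta S}}{\Gamma(n\alpha)}\cdot\frac{e^{-\alpha T}}{M(\alpha)},
\end{equation}
and $(S,T)$ is complete and sufficient. Write $G_p$ for a gamma variable of shape $p$ and rate one. Then $\beta S\sim G_{n\alpha}$, and $S$ is independent of the Dirichlet vector $(X_i/S)$, hence of $T$. An estimator $\delta=\log S+\varphi(T)$ therefore satisfies
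\begin{equation}\label{mse}
\E(\delta-H)^2=\psi'(n\alpha)+\E_\alpha(\varphi(T)-u(\alpha))^2 .
\end{equation}

The Fisher information $I$ of one observation has diagonal entries $\psi'(\alpha)$, $\alpha/\beta^2$ and off-diagonal entry $-1/\beta$. It follows that
\begin{equation}\label{info}
I^{-1}\nabla H=(1-\alpha,-\beta)^\top,\qquad V(\alpha):=\nabla H^\top I^{-1}\nabla H=(1-\alpha)^2\psi'(\alpha)+2-\alpha .
\end{equation}
The Cram\'er--Rao bound $V(\alpha)/n$ is unbounded in $\alpha$, so we use the normalized risk
\[
R(\delta;\alpha,\beta)=\frac{\E(\delta-H)^2}{V(\alpha)}.
\]
An estimator is \emph{minimax} if it minimizes $\sup_{\alpha,\beta>0}R$ among all estimators.

Let $q(t)=\frac t2\coth\frac t2-1$ and $b(t)=q(t)/t$. We use the classical expansion of $\coth$ and Binet's formula \cite{ww}:
\begin{gather}
q(t)=\sum_{l\ge1}\frac{2t^2}{t^2+4\pi^2l^2},\label{pf}\\
\log\Gamma(\alpha)=(\alpha-\tfrac12)\log\alpha-\alpha+\tfrac12\log2\pi+\mu(\alpha),\qquad \mu(\alpha)=\int_0^\infty\frac{b(t)}{t}e^{-\alpha t}dt.\label{binet}
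\end{gather}
With $c_n=\frac12\log(2\pi e)-\log n$, formula \eqref{binet} gives
\begin{equation}\label{u}
\begin{aligned}
u(\alpha)&=c_n-\tfrac12\log\alpha-\frac{\nu}{n\alpha}+\mu(\alpha)+(1-\alpha)\mu'(\alpha)-\mu'(n\alpha)\\
&=c_n-\tfrac12\log\alpha+\int_0^\infty w(t)e^{-\alpha t}dt,
\end{aligned}
\end{equation}
where $w(t)=-\nu/n+b(t)/t+b'(t)-b(t)+b(t/n)/n$ is bounded. The function $\kappa(t)=nb(t)-b(t/n)$ is bounded too, and it is positive because $q$ increases. From \eqref{binet} we also get
\begin{equation}\label{M}
M(\alpha)=C\alpha^{-\nu}e^{\Lambda(\alpha)},\qquad \Lambda(\alpha)=n\mu(\alpha)-\mu(n\alpha)=\int_0^\infty\frac{\kappa(t)}te^{-\alpha t}dt .
\end{equation}
Here and below $C$ is a positive constant that may change at each occurrence. We will often use the limits
\begin{equation}\label{lim}
\begin{array}{llll}
\alpha\to0:& M\sim n\alpha^{1-n},& \alpha u\to-(1-1/n),& \alpha^2V\to1,\\[2pt]
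\alpha\to\infty:& M\sim C\alpha^{-\nu},& u=c_n-\frac12\log\alpha+o(1),& V\to\frac12 .
\end{array}
\end{equation}

The law of $T$ was studied by Glaser \cite{glaser}. We need it in the following form.

\begin{proposition}\label{p:dec}
The statistic $T$ has the law of $G+J$, where $G\sim G_\nu/\alpha$ and $J$ is an independent compound Poisson variable with L\'evy density $\kappa(t)e^{-\alpha t}/t$. The conditional law of $(G,J)$ given $G+J$ does not depend on $\alpha$, and $T$ has a density $m(t)e^{-\alpha t}/M(\alpha)$ with $m>0$ on $(0,\infty)$. In distribution, $\alpha T\to G_\nu$ as $\alpha\to\infty$ and $\alpha T\to G_{n-1}$ as $\alpha\to0$.
\end{proposition}

\begin{proof}
The Dirichlet integral gives $\E e^{-sT}=M(\alpha+s)/M(\alpha)$, which by \eqref{M} is the Laplace transform of $G+J$. The law of $(G,J)$ is proportional to $e^{-\alpha(g+j)}g^{\nu-1}dg\,\Xi(dj)$, where $\Xi=\sum_{l\ge0}(\kappa(t)dt/t)^{*l}/l!$ does not depend on $\alpha$ and has an atom at zero. This proves the second sentence. The limits follow from the Laplace transform and \eqref{lim}.
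\end{proof}

For real $\lambda$, define
\[
f_\lambda(g)=c_n+\frac{\log g-\psi(\nu)}2+\int_0^g\big(w(t)-\lambda\kappa(t)\big)\Big(1-\frac tg\Big)^{\nu-1}dt .
\]
By Proposition \ref{p:dec}, the following is a statistic:
\begin{equation}\label{umvue}
\delta_U=\log S+\varphi_U(T),\qquad \varphi_U(t)=\E[f_0(G)\mid G+J=t].
\end{equation}

\begin{theorem}\label{t:var}
For every $n\ge2$, $\delta_U$ is the uniformly minimum variance unbiased estimator of $H$, and $\Var\delta_U<m_nV(\alpha)$ for all $\alpha,\beta>0$.
\end{theorem}
\begin{proof}See Appendix \ref{a:var}.\end{proof}

\begin{theorem}\label{t:low}
For every $n\ge2$, every estimator $\delta$ satisfies $\sup_{\alpha,\beta}R(\delta;\alpha,\beta)\ge m_n$.
\end{theorem}
\begin{proof}See Appendix \ref{a:low}.\end{proof}

Thus the minimax risk is $m_n$; for instance, $m_2=\pi^2/4$ and $m_3=\pi^2/12$. Since $1/\nu<\psi'(\nu)<1/(\nu-\frac12)$,
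\begin{equation}\label{mn}
\frac1{n-1}<m_n<\frac1{n-2}\qquad(n\ge3).
\end{equation}
In the worst case, the best estimator thus loses between one and two observations relative to the Cram\'er--Rao bound.

\section{Bayesian Inference}\label{s:bayes}

As in \cite{source}, the observations are assumed not all equal, which means $T>0$. We call a prior \emph{scale-invariant} if it has the form $\Pi(d\alpha)\,d\beta/\beta$ for a nonzero $\sigma$-finite measure $\Pi$ on $(0,\infty)$. In the coordinates $(\alpha,H)$ it is $\Pi(d\alpha)\,dH$. By \eqref{lik}, the marginal posterior of $\alpha$ and the conditional posterior of $H$ are
\begin{equation}\label{post}
\Pi(d\alpha\mid\boldsymbol x)\propto\frac{e^{-\alpha T}}{M(\alpha)}\Pi(d\alpha),\qquad H\mid\alpha,\boldsymbol x\ \sim\ \log S+h(\alpha)-\log G_{n\alpha}.
\end{equation}
The posterior mean, when it exists, is $\log S+\E[u(\alpha)\mid\boldsymbol x]$, and the second term depends only on $T$.

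\begin{theorem}\label{t:mom}
Let $n\ge2$ and $r\ge0$. Under a scale-invariant prior, the posterior is proper with $\E[|H|^r\mid\boldsymbol x]<\infty$ if and only if
\[
\int_{(0,1]}\alpha^{n-1-r}\,\Pi(d\alpha)+\int_{(1,\infty)}\alpha^{\nu}(1+\log\alpha)^re^{-\alpha T}\,\Pi(d\alpha)<\infty .
\]
If the posterior is proper and the first integral diverges, then the positive and negative parts of $H$ both have infinite $r$th moment.
\end{theorem}
\begin{proof}See Appendix \ref{a:mom}.\end{proof}

\subsection{Jeffreys, reference and Tibshirani priors}

The priors of \cite{source} are $\pi_i=g_i(\alpha)/\beta$, where $g_i\sim C\alpha^{-\gamma_0}$ at zero and $g_i\sim C\alpha^{-\gamma_\infty}$ at infinity:
\[
\begin{array}{l|c|c|c}
\text{prior}&g_i(\alpha)&\gamma_0&\gamma_\infty\\ \hline
\pi_1\ \text{(Jeffreys)}&\sqrt{\alpha\psi'(\alpha)-1}&1/2&1/2\\
\pi_2\ \text{(reference for $\beta$)}&\sqrt{\psi'(\alpha)}&1&1/2\\
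\pi_3\ \text{(reference for $\alpha$)}&\sqrt{\psi'(\alpha)-1/\alpha}&1&1\\
\pi_4\ \text{(Tibshirani)}&(\alpha\psi'(\alpha)-1)/\sqrt\alpha&3/2&3/2
\end{array}
\]

\begin{corollary}\label{c:four}
Under each of these priors the posterior is proper for all $n\ge2$, and $\E[|H|^r\mid\boldsymbol x]<\infty$ if and only if $r<n-\gamma_0$. In particular, the posterior mean exists for all $n\ge2$ under $\pi_1$, and exactly for $n\ge3$ under $\pi_2,\pi_3,\pi_4$.
\end{corollary}
\begin{proof}
In Theorem \ref{t:mom} the second integral is finite, and the first is comparable to $\int_0^1\alpha^{n-1-r-\gamma_0}d\alpha$.
\end{proof}

Theorems 3.6, 3.8 and 3.10 of \cite{source} therefore fail at $n=2$. Their proofs rely on $\int_0^1\alpha^{n-3}d\alpha$ or $\int_0^1\alpha^{n-7/2}d\alpha$, and both diverge in that case.

\subsection{Minimax prior}

The next theorem converts a bound on the risk into a prior. It follows the limit-of-Bayes method of Sacks \cite{sacks} and Berger and Srinivasan \cite{bs}. The point specific to this model is that neither mass nor expectation may escape to $\alpha=0$ or $\alpha=\infty$.

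\begin{theorem}\label{t:cc}
Let $n\ge2$ and let $\delta=\log S+\varphi(T)$ have bounded risk $R$. There is a scale-invariant prior such that, whenever $T>0$, the posterior is proper and $H$ has a finite posterior mean $\delta_*$. Moreover, $\E(\delta_*-H)^2\le\E(\delta-H)^2$ for all $\alpha,\beta$.
\end{theorem}
\begin{proof}See Appendix \ref{a:cc}.\end{proof}

\begin{theorem}[Main theorem]\label{t:main}
For every $n\ge2$ there is a scale-invariant prior with the following properties.
\begin{enumerate}
\item[(i)] Whenever the observations are not all equal, the posterior is proper and $H$ has a finite posterior mean $\delta_*$.
\item[(ii)] The posterior mean is minimax among all estimators:
\[
\sup_{\alpha,\beta}R(\delta_*;\alpha,\beta)=\inf_\delta\sup_{\alpha,\beta}R(\delta;\alpha,\beta)=\frac12\psi'\Big(\frac{n-1}2\Big).
\]
\item[(iii)] At every $(\alpha,\beta)$, the mean square error of $\delta_*$ is strictly smaller than that of every unbiased estimator of $H$.
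\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{lim}, $u$ attains a maximum $u^*$ at some $\alpha^*$. We have $\E_\alpha\varphi_U(T)=u(\alpha)$ for all $\alpha$, so $\varphi_U(T)$ is not almost surely constant and has mean $u^*$ under $\alpha^*$. It therefore exceeds $u^*$ with positive probability under $\alpha^*$, and hence under every $\alpha$. By \eqref{mse}, the estimator $\log S+\min\{\varphi_U(T),u^*\}$ has strictly smaller risk than $\delta_U$ everywhere. This risk is below $m_n$ by Theorem \ref{t:var}. Applying Theorem \ref{t:cc} to the truncated estimator gives (i), (iii) and $R(\delta_*;\alpha,\beta)<m_n$. Theorem \ref{t:low} completes (ii).
\end{proof}

\subsection{Matching priors}

A matching prior gives one-sided credible bounds whose frequentist coverage has no error term of order $n^{-1/2}$. The property depends on the parameter of interest, and $\pi_4$ was not derived with $H$ in that role. By \eqref{info}, the matching equation of Datta and Ghosh \cite{dg} for $H$ is
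\begin{equation}\label{pde}
\frac{\partial}{\partial\alpha}\frac{(\alpha-1)\pi}{\sqrt{V(\alpha)}}+\frac{\partial}{\partial\beta}\frac{\beta\pi}{\sqrt{V(\alpha)}}=0 .
\end{equation}
We say that a positive $C^1$ density $\pi(\alpha,\beta)$ is \emph{matching for $H$} if it solves \eqref{pde}.

\begin{theorem}\label{t:match}
The matching priors for $H$ are exactly $\sqrt{V(\alpha)}\,\beta^{-2}F\big((\alpha-1)/\beta\big)$, with $F$ positive and $C^1$ on $\mathbb R$. For every $n\ge2$:
\begin{enumerate}
\item[(i)] No matching prior of the form $g(\alpha)\beta^c$ has a proper posterior. In particular, none of $\pi_1,\dots,\pi_4$ is matching for $H$.
\item[(ii)] No matching prior has a proper posterior with $\E[|H|^n\mid\boldsymbol x]<\infty$.
\item[(iii)] The matching prior
\[
\pi_5(\alpha,\beta)=\frac{\sqrt{V(\alpha)}}{(\alpha-1)^2+\beta^2}
\]
has a proper posterior with $\E[|H|^r\mid\boldsymbol x]<\infty$ for all $0\le r<n$. In particular, its posterior mean is finite.
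\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{a:match}.\end{proof}

Unlike the scale-invariant priors, $\pi_5$ depends on the unit of measurement.

\section{Comparison of the Estimators}\label{s:comp}

The four priors were compared in \cite{source} by simulation at selected parameter values. Their worst-case risks can be bounded from below analytically.

\begin{theorem}\label{t:not}
Let $\delta_i$ be the posterior mean under $\pi_i$, for any $n$ at which it exists. Then
\[
\sup_{\alpha,\beta}R(\delta_i;\alpha,\beta)\ge
\begin{cases}
m_n+\frac12\big(\psi(\nu+\frac12)-\psi(\nu)\big)^2,&i=1,2,\\[2pt]
(n-1)^2/\big(n(n-2)^2\big),&i=3,\\[2pt]
m_n+\frac12\big(\psi(\nu)-\psi(\nu-\frac12)\big)^2,&i=4.
\end{cases}
\]
Each bound exceeds $m_n$, so none of $\delta_1,\dots,\delta_4$ is minimax for any $n$.
\end{theorem}
\begin{proof}See Appendix \ref{a:not}.\end{proof}

For $n=3$ the three bounds are about $1.01$, $1.33$ and $1.78$, while $m_3\approx0.82$.

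\section{Final Remarks}\label{s:final}

For the gamma entropy, a posterior mean can be both finite and exactly minimax at every sample size $n\ge2$. The four priors used previously do not achieve this, and three of them give no posterior mean at $n=2$.

The minimax risk and the minimax estimator \eqref{umvue} are explicit. The prior in Theorem \ref{t:main} is not: it is a limit of least favorable priors on finite grids of shapes, it may depend on $n$, and we do not claim that it has a density. Whether one closed-form prior is minimax for all $n$ remains open.

\section{Appendices}\label{s:app}

\subsection{Proof of Theorem \ref{t:var}}\label{a:var}

\emph{Step 1: unbiasedness.} The integral in $f_\lambda(g)$ is $O(g)$, so $f_\lambda(G)$ is square integrable. Direct integration gives $\E[(1-t/G)^{\nu-1};G>t]=e^{-\alpha t}$. Also $\E J=-\Lambda'(\alpha)=\int_0^\infty\kappa(t)e^{-\alpha t}dt$ and $\Var J=\Lambda''(\alpha)$. By \eqref{u},
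\[
v(\alpha):=\E_\alpha f_\lambda(G)=u(\alpha)+\lambda\Lambda'(\alpha),\qquad \E_\alpha[f_\lambda(G)+\lambda J]=u(\alpha).
\]
Taking $\lambda=0$ shows that $\delta_U$ is unbiased, and it has minimum variance by the Lehmann--Scheff\'e theorem.

Since $T$ is complete, $\E[f_\lambda(G)+\lambda J\mid G+J=t]=\varphi_U(t)$ almost everywhere, for every $\lambda$. We may therefore choose $\lambda$ according to the shape $a$ at which the variance is evaluated. Fix $a>0$, and put $y=1/a$ and $\lambda=(a-1)/n$. Conditioning does not increase variance, so
\begin{equation}\label{rb}
\Var_a\delta_U\le\psi'(na)+(a-1)^2\Big(\frac{\mu''(a)}n-\mu''(na)\Big)+\Var_af_\lambda(G).
\end{equation}

\emph{Step 2: Laguerre expansion.} Computing the variance of an unbiased estimator by orthogonal polynomials is a classical device; see Morris \cite{morris}. Under rate $a$, the Laguerre polynomials $L_k^{(\nu-1)}(aG)$ form a complete orthogonal system with squared norms $(\nu)_k/k!$, where $(\nu)_k=\nu(\nu+1)\cdots(\nu+k-1)$. For $|z|<1$, the likelihood ratio of rate $a/(1-z)$ to rate $a$ is
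\[
(1-z)^{-\nu}e^{-aGz/(1-z)}=\sum_{k\ge0}L_k^{(\nu-1)}(aG)z^k,
\]
and the series converges in $L^2$. Thus, if $F(G)$ is square integrable and $\E_{a/(1-z)}F(G)=\sum_k e_kz^k$, Parseval's identity gives $\Var_aF(G)=\sum_{k\ge1}e_k^2\,k!/(\nu)_k$.

Put $\omega_k=k!/(k^2(\nu)_k)$. For $F=\log$ we have $e_k=-1/k$, so $\sum_{k\ge1}\omega_k=\psi'(\nu)$. Using $\psi'(\nu)>1/\nu+1/(2\nu^2)$, we find
\begin{equation}\label{om}
\omega_1=\frac2{n-1},\qquad\omega_2=\frac2{n^2-1},\qquad\Omega:=\sum_{k\ge3}\omega_k>\frac4{(n-1)(n^2-1)}.
\end{equation}
Define $d_k$ by $-2\frac{d}{dz}v\big(\frac a{1-z}\big)=\sum_{k\ge1}(1+d_k)z^{k-1}$. Then
\begin{equation}\label{par}
\Var_af_\lambda(G)=\frac{m_n}2+\frac14\sum_{k\ge1}\omega_k(2d_k+d_k^2).
\end{equation}
By \eqref{u} and \eqref{M},
\[
v'(\alpha)=-\frac1{2\alpha}+\frac{1-1/n}{2\alpha^2}+(a-\alpha)\mu''(\alpha)-an\mu''(n\alpha).
\]
Let $A(\alpha)=\alpha^3\mu''(\alpha)$. For $\alpha=a/(1-z)$ we have $d\alpha/dz=y\alpha^2$ and $a-\alpha=-z\alpha$. Hence
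\begin{equation}\label{d}
\sum_{k\ge1}d_kz^{k-1}=-\Big(1-\frac1n\Big)y+2yzA\Big(\frac a{1-z}\Big)+\frac{2y}{n^2}(1-z)A\Big(\frac{na}{1-z}\Big).
\end{equation}

\emph{Step 3: bounds on the coefficients.} We first show that
\begin{equation}\label{q}
\max\Big\{0,\frac16-\frac{t^2}{60}\Big\}\le q''(t)\le\frac16 .
\end{equation}
Nonnegativity follows from $q''(t)=q(t)/(2\sinh^2(t/2))$. For $c>0$, the second derivative of $t^2/(t^2+c^2)$ equals $\int_0^\infty s^2\cos(ts)\,ce^{-cs}ds$, which lies between $2c^{-2}-12t^2c^{-4}$ and $2c^{-2}$. Summing in \eqref{pf} gives the other two bounds.

Two integrations by parts give $A(\alpha)=\alpha\int_0^\infty q''(t)e^{-\alpha t}dt$. With $L_j=L_j^{(0)}$, the generating function then yields
\[
A\Big(\frac a{1-z}\Big)=\sum_{j\ge0}\varepsilon_jz^j,\qquad\varepsilon_j=\int_0^\infty q''(ys)L_j(s)e^{-s}ds .
\]
By \eqref{q}, $\max\{0,\frac16-\frac{y^2}{30}\}\le\varepsilon_0\le\frac16$. For $j\ge1$, $L_j$ has norm one and is orthogonal to constants. Subtracting $\frac1{12}$ or $\frac16$ from $q''$ and applying the Cauchy--Schwarz inequality gives
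\[
|\varepsilon_j|\le\min\Big\{\frac1{12},\frac{\sqrt{24}}{60}y^2\Big\}\le\frac{\min\{1,y\}}{12}\qquad(j\ge1).
\]
Let $\tilde\varepsilon_j$ be defined in the same way with $y/n$ in place of $y$. These numbers obey the same bounds. Since $L_0(s)-L_1(s)=s$, we also have $0\le\tilde\varepsilon_0-\tilde\varepsilon_1\le\frac16$.

Put $\tau=2y\tilde\varepsilon_0/n^2=2na^2\mu''(na)$. By \eqref{d},
\[
d_1=-\Big(1-\frac1n\Big)y+\tau,\qquad d_k=2y\varepsilon_{k-2}+\frac{2y}{n^2}(\tilde\varepsilon_{k-1}-\tilde\varepsilon_{k-2})\quad(k\ge2).
\]
Since $n\ge2$, it follows that
\begin{equation}\label{db}
0\le\tau\le\frac y{3n^2},\qquad|d_2|\le\frac y3,\qquad|d_k|\le\frac y4\min\{1,y\}\quad(k\ge3).
\end{equation}

\emph{Step 4: comparison with $V$.} Using $\psi'(a)=y+y^2/2+\mu''(a)$, we obtain
\[
D:=V(a)-\frac12=\frac{y^2}2+(a-1)^2\mu''(a)=\frac{y^2}2+y(1-y)^2\varepsilon_0 .
\]
In particular $D\ge y^2/2$. We also have $D\ge(y+y^2)/6$. For $y\ge\frac12$ this follows from $D\ge y^2/2$, and for $y<\frac12$ from
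\[
D\ge\frac{y^2}2+\frac{y(1-y)^2}6-\frac{y^3}{30}=\frac{y+y^2}6+\frac{2y^3}{15}.
\]

The first two terms of \eqref{rb}, and the term $k=1$ of \eqref{par}, are
\begin{align*}
\psi'(na)+(a-1)^2\Big(\frac{\mu''(a)}n-\mu''(na)\Big)&=\frac yn+\frac{y^2}{2n^2}+\frac{(a-1)^2\mu''(a)}n+\frac{\tau y}n-\frac\tau{2n},\\
\frac{\omega_1}4(2d_1+d_1^2)&=-\frac yn+\frac{(n-1)y^2}{2n^2}-\frac{\tau y}n+\frac{2\tau+\tau^2}{2(n-1)} .
\end{align*}
Their sum is
\[
\frac Dn+\frac{(n+1)\tau}{2n(n-1)}+\frac{\tau^2}{2(n-1)} .
\]
For $k\ge3$, \eqref{db} gives $2d_k+d_k^2\le\frac9{16}y^2\le\frac98D$, so these terms contribute at most $\frac9{32}\Omega D$ to \eqref{par}. On the other side,
\[
m_nV(a)=\frac{m_n}2+\Big(\frac1{n-1}+\frac1{n^2-1}+\frac\Omega2\Big)D .
\]
Let $\Delta=(n^2-1)\big(m_nV(a)-\Var_a\delta_U\big)$. Subtracting, and using \eqref{om} and \eqref{db}, we get
\begin{align*}
\Delta&\ge\Big(2+\frac1n+\frac7{8(n-1)}\Big)D-\frac{(n+1)^2\tau}{2n}-\frac{(n+1)\tau^2}2-d_2-\frac{d_2^2}2\\
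&\ge\Big(2+\frac1n+\frac7{8(n-1)}\Big)\frac{y+y^2}6-\frac{(n+1)^2y}{6n^3}-\frac{(n+1)y^2}{18n^4}-\frac y3-\frac{y^2}{18}\\
&\ge\frac y6\Big(\frac7{8(n-1)}-\frac{2n+1}{n^3}\Big)+\frac{2y^2}9 .
\end{align*}
The last bracket equals $\frac14$ for $n=2$. It is positive for $n\ge3$, because then $7n^3>16n^2>8(n-1)(2n+1)$. Hence $\Delta>0$.\qed

\subsection{Proof of Theorem \ref{t:low}}\label{a:low}

We apply twice the averaging argument for location problems due to Girshick and Savage \cite{gs}; see also Kiefer \cite{kiefer}. Let $Z$ and $Y$ be independent, and let $K$ satisfy $P(|Z|\le K)>0$. Suppose that $\E(\xi(\theta+Z,Y)-\theta)^2\le B$ whenever $|\theta-\theta_0|\le N+K$, and put
\[
\xi_N(Y)=\frac1{2N}\int_{\theta_0-N}^{\theta_0+N}(\xi(s,Y)-s)\,ds .
\]
Integrate the assumed bound over $\theta$ and substitute $s=\theta+Z$. When $|Z|\le K$, the range of $s$ contains $[\theta_0-N,\theta_0+N]$. So $\xi_N(Y)$ is defined almost surely, and Jensen's inequality gives
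\begin{equation}\label{avg}
\E\big[(Z+\xi_N(Y))^2;\,|Z|\le K\big]\le B(1+K/N).
\end{equation}

Now suppose that $\sup R(\delta;\alpha,\beta)=c<\infty$. By the Rao--Blackwell theorem we may take $\delta=\xi(\log S,T)$. For fixed $\alpha$, apply \eqref{avg} with $\theta=H$, $\theta_0=0$, $Z=\log S-H$, $Y=T$ and $B=cV(\alpha)$. The functions $\xi_N$ do not depend on $\alpha$, and by \eqref{avg} the sequence $(\xi_N(T))_{N\ge1}$ is bounded in $L^2$ under $\alpha=1$.

By weak compactness and Mazur's lemma, there are convex combinations of $\{\xi_N:N\ge j\}$ that converge almost everywhere to some $\varphi$ as $j\to\infty$. Convexity, Fatou's lemma and $K\to\infty$ give $\E_\alpha(Z+\varphi(T))^2\le cV(\alpha)$ for all $\alpha$. By \eqref{mse}, $\E_\alpha(\varphi(T)-u(\alpha))^2\le cV(\alpha)$.

Write $T=G+J$ and keep only the event $J=0$, which has probability $e^{-\Lambda(\alpha)}$. Then
\[
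\E_\alpha(\varphi(G)-u(\alpha))^2\le cV(\alpha)e^{\Lambda(\alpha)}\longrightarrow c/2\qquad(\alpha\to\infty).
\]
Now take $\theta=-\frac12\log\alpha$ and $Z=\frac12\log G_\nu$, so that $G\sim e^{2(\theta+Z)}$. Let $\epsilon>0$. By \eqref{lim},
\[
\E\big(\varphi(e^{2(\theta+Z)})-c_n-\theta\big)^2\le c/2+\epsilon
\]
for all $\theta$ in a half-line. Apply \eqref{avg} with constant $Y$ on intervals inside this half-line, and let $N\to\infty$. We obtain $P(|Z|\le K)\Var\big(Z\,\big|\,|Z|\le K\big)\le c/2+\epsilon$. As $K\to\infty$, the left side tends to $\Var Z=\psi'(\nu)/4$. Hence $c\ge m_n$.\qed

\subsection{Proof of Theorem \ref{t:mom}}\label{a:mom}

By \eqref{post}, given $\alpha$ we may write $H=\log S+u(\alpha)-Z_\alpha$, where $Z_\alpha=\log G_{n\alpha}-\psi(n\alpha)$ is centered. Its cumulant of order $j\ge2$ is $\psi^{(j-1)}(n\alpha)$, which is $O(\alpha^{-j})$ on $(0,1]$ and $O(1)$ on $(1,\infty)$. Hence $\E|Z_\alpha|^r$ is $O(\alpha^{-r})$ and $O(1)$ on these ranges. This holds first for even integers $r$, and then for all $r\ge0$ by H\"older's inequality.

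As $\alpha\to0$, we have $\alpha h(\alpha)\to-1$ and
\[
\E e^{s\alpha\log G_{n\alpha}}=\frac{\Gamma((n+s)\alpha)}{\Gamma(n\alpha)}\to\frac n{n+s}\qquad(s>-n).
\]
Thus $\alpha H\to G_1/n-1$ in distribution. As $\alpha\to\infty$, $H/\log\alpha\to-\frac12$ in probability. The moment bounds, \eqref{lim} and Fatou's lemma now show that $\E[(1+|H|)^r\mid\alpha,\boldsymbol x]$ lies between positive multiples of $\alpha^{-r}$ on $(0,1]$, and of $(1+\log\alpha)^r$ on $(1,\infty)$. Integrating against $e^{-\alpha T}\Pi(d\alpha)/M(\alpha)$ and using \eqref{lim} proves the criterion.

The limit $G_1/n-1$ takes both signs with positive probability. So for small $\alpha$, the positive and negative parts of $H$ each have conditional $r$th moment at least $C\alpha^{-r}$. If the posterior is proper, then $\Pi$ is finite on compact sets, and the first integral can diverge only at zero. This proves the last assertion.\qed

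\subsection{Proof of Theorem \ref{t:cc}}\label{a:cc}

Let $W(\alpha)=\E_\alpha(\varphi(T)-u(\alpha))^2$, so that $W\le CV$. The function $W$ is continuous by dominated convergence. It is positive, since otherwise $\varphi$ would be constant almost everywhere and $W/V$ would be unbounded as $\alpha\to\infty$. Choose a dense sequence $\alpha_1=1,\alpha_2,\dots$ in $(0,\infty)$.

\emph{Step 1: finite grids.} Fix $j$. For a probability vector $p=(p_1,\dots,p_j)$, let $Q^p$ put mass $p_i/(W(\alpha_i)M(\alpha_i))$ at $\alpha_i$, and set
\[
\varphi^p(t)=\frac{\int u(\alpha)e^{-\alpha t}dQ^p}{\int e^{-\alpha t}dQ^p},\qquad r_i(p)=\frac{\E_{\alpha_i}(\varphi^p(T)-u(\alpha_i))^2}{W(\alpha_i)} .
\]
The rule $\varphi^p$ minimizes the $p$-average of these risk ratios. Comparison with $\varphi$ gives $B(p):=\sum_ip_ir_i(p)\le1$. Each $r_i$ is continuous by bounded convergence, so $B$ has a maximizer $p^*$. Let $p^\epsilon$ be the mixture of $p^*$ and the $i$th unit vector with weights $1-\epsilon$ and $\epsilon$. Then
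\[
B(p^*)\ge B(p^\epsilon)\ge(1-\epsilon)B(p^*)+\epsilon r_i(p^\epsilon).
\]
Thus $r_i(p^\epsilon)\le1$, and $\epsilon\to0$ gives $r_i(p^*)\le1$ for all $i\le j$. Write $\varphi_j=\varphi^{p^*}$. Let $Q_j$ be the multiple of $Q^{p^*}$ whose Laplace transform $Z_j(t)=\int e^{-\alpha t}dQ_j$ satisfies $Z_j(1)=1$.

\emph{Step 2: compactness.} Put $c^*=1+\max u$ and $\ell=c^*-u\ge1$. By \eqref{lim}, $\ell$ is comparable to $1/\alpha$ on $(0,1]$ and to $1+\log\alpha$ on $(1,\infty)$. The functions
\[
\chi_j(t)=c^*-\varphi_j(t)=\frac1{Z_j(t)}\int\ell e^{-\alpha t}dQ_j
\]
satisfy $\sup_j\E_1\chi_j(T)^2<\infty$ by Step 1. Fix $s>0$. Since $P_1(T<s)>0$, there are $C_s<\infty$ and points $t_j\in(0,s)$ with $\chi_j(t_j)\le C_s$.

Choose $A_s$ with $\{\ell\le2C_s\}\subset(0,A_s]$. By Markov's inequality, this interval carries at least half the mass of $e^{-\alpha t_j}Q_j$. Hence $Z_j(t_j)\le2Q_j((0,A_s])\le2e^{A_s}$, and
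\begin{equation}\label{tight}
\int\ell e^{-\alpha s}dQ_j\le\chi_j(t_j)Z_j(t_j)\le2C_se^{A_s}\qquad\text{for all }j.
\end{equation}
Along a subsequence, the measures $\ell Q_j$ therefore converge vaguely on $[0,\infty)$. Write the limit as an atom of mass $\eta\ge0$ at zero plus a measure $\ell Q$ on $(0,\infty)$. The bound \eqref{tight} with $s=t/2$ controls the tails, and $1/\ell$ extends continuously to the origin with value zero. So for every $t>0$,
\[
Z_j(t)\to Z(t):=\int e^{-\alpha t}dQ,\qquad\int\ell e^{-\alpha t}dQ_j\to\eta+\int\ell e^{-\alpha t}dQ<\infty .
\]
In particular $Z(1)=1$, so $Q\ne0$, and
\[
\varphi_j(t)\to\varphi_*(t):=\frac{\int u(\alpha)e^{-\alpha t}dQ-\eta}{Z(t)} .
\]
Fatou's lemma gives
\begin{equation}\label{dom}
\E_\alpha(\varphi_*(T)-u(\alpha))^2\le W(\alpha)
\end{equation}
at every $\alpha_i$. A second use of Fatou's lemma, with the continuity of $W$, extends \eqref{dom} to all $\alpha$.

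\emph{Step 3: the atom vanishes.} We have $tZ(t)\to0$ as $t\to\infty$, by dominated convergence. Indeed, for $t\ge1$ the function $te^{-\alpha t}$ is at most $1/\alpha$ on $(0,1]$ and at most $e^{-\alpha}$ on $(1,\infty)$, and these bounds are $Q$-integrable.

Suppose that $\eta>0$. Then $\varphi_*(t)\le c^*-\eta/Z(t)$ implies $\varphi_*(t)/t\to-\infty$. By Proposition \ref{p:dec} and \eqref{lim}, $\alpha(\varphi_*(T)-u(\alpha))\to-\infty$ in probability as $\alpha\to0$. This contradicts \eqref{dom}, because $\alpha^2W(\alpha)$ is bounded near zero. Hence $\eta=0$.

Take $\Pi(d\alpha)=M(\alpha)Q(d\alpha)$. Since $\int\ell e^{-\alpha T}dQ<\infty$, the condition of Theorem \ref{t:mom} holds with $r=1$ whenever $T>0$. By \eqref{post} the posterior mean is $\log S+\varphi_*(T)$, and \eqref{mse} and \eqref{dom} give the risk comparison.\qed

\subsection{Proof of Theorem \ref{t:match}}\label{a:match}

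Put $p=\beta^2\pi/\sqrt V$. Equation \eqref{pde} becomes $(\alpha-1)\partial_\alpha p+\beta\partial_\beta p=0$, which says that $p$ is constant on rays from $(1,0)$. The rays that meet the parameter space are indexed by $(\alpha-1)/\beta\in\mathbb R$, and each meets it in a connected set. This gives the stated form.

(i) Suppose that $\pi=g(\alpha)\beta^c$ is matching. Setting $\alpha=1$ gives $c=-2$. Then $F((\alpha-1)/\beta)$ does not depend on $\beta$, so it equals $F(0)$. The posterior contains the factor $\beta^{n\alpha-2}$, which is not integrable at zero for any $\alpha\le1/n$.

(ii) For small $\alpha$ and $1\le\beta\le2$, the argument of $F$ stays in a compact set. There $\pi\ge C/\alpha$, $\mathcal L\ge C\alpha^n$ and $|H|\ge C/\alpha$. Thus $|H|^n\mathcal L\pi\ge C/\alpha$, which is not integrable.

(iii) The prior $\pi_5$ corresponds to $F(s)=1/(1+s^2)$. For $\alpha\le\frac34$ we have $\pi_5\le C/\alpha$, $|h|\le C/\alpha$ and $\mathcal L\le C\alpha^n(1+\beta^n)e^{-\beta S}$. The integral of $(1+|H|)^r\mathcal L\pi_5$ over this region is therefore at most $C\int_0^1\alpha^{n-1-r}d\alpha$, which is finite for $r<n$.

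For $\alpha>\frac34$ we have $\pi_5\le C\beta^{-2}$ and $n\alpha-1>\frac12$. By \eqref{lik}, the integral over $\beta$ is at most
\[
\frac{Ce^{-\alpha T}}{(n\alpha-1)M(\alpha)}\,\E\big(1+|\log S+h(\alpha)-\log G_{n\alpha-1}|\big)^r .
\]
This is $e^{-\alpha T}$ times a function of at most polynomial growth, so it is integrable in $\alpha$.\qed

\subsection{Proof of Theorem \ref{t:not}}\label{a:not}

Let $\rho=g_i/M$. Then $\delta_i=\log S+\varphi(T)$, with
\[
\varphi(t)=\frac{\int_0^\infty u(\alpha)\rho(\alpha)e^{-\alpha t}d\alpha}{\int_0^\infty\rho(\alpha)e^{-\alpha t}d\alpha}.
\]
At infinity $\rho\sim C\alpha^{p-1}$, where $p=\nu+1-\gamma_\infty$. By Corollary \ref{c:four}, $p>0$ whenever $\delta_i$ exists. As $t\to0$, the range $\alpha\le1$ contributes $O(1)$ to both integrals. On $\alpha>1$, substitute $s=\alpha t$ and use \eqref{lim} and dominated convergence. The denominator has order $t^{-p}$, and
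\[
\varphi(t)=c_n+\tfrac12\log t-\tfrac12\psi(p)+o(1).
\]
By Proposition \ref{p:dec}, $\varphi(T)-u(\alpha)\to\frac12(\log G_\nu-\psi(p))$ in distribution as $\alpha\to\infty$. Fatou's lemma, \eqref{mse} and $V\to\frac12$ give
\[
\liminf_{\alpha\to\infty}R(\delta_i;\alpha,\beta)\ge m_n+\tfrac12(\psi(\nu)-\psi(p))^2 .
\]
This settles $i=1,2$, where $p=\nu+\frac12$, and $i=4$, where $p=\nu-\frac12$.

For $i=3$ we have $n\ge3$, and at zero $\rho\sim C\alpha^{n-2}$ and $u\sim-(1-1/n)/\alpha$. The same substitution gives $\varphi(t)\sim-(1-1/n)t/(n-2)$ as $t\to\infty$. Therefore, as $\alpha\to0$,
\[
\alpha(\varphi(T)-u(\alpha))\to\Big(1-\frac1n\Big)\Big(1-\frac{G_{n-1}}{n-2}\Big)
\]
in distribution. The limit has second moment $(n-1)^2/(n(n-2)^2)$. Since $\alpha^2V\to1$, Fatou's lemma gives the stated bound. It exceeds $1/(n-2)$, and hence $m_n$ by \eqref{mn}.\qed

\end{document}
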